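# NEOPIC beyond Lipschitz Stability: Trajectory Error Bounds for Particle Methods with Learned Field Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse particle methods for the Vlasov–Poisson system whose field solver is learned. The known trajectory error bound for the neural operator scheme NEOPIC is exponential in the Lipschitz constant of the network. Under the same assumptions on the solution and the network, and with many more particles than time steps, we remove this constant from the exponent and from the upper limit on the time step. The growth rate is instead set by the $L^2$ gain of the network near the exact density. For smooth activations, the regularizer induced by training noise controls this gain, and the weights otherwise enter only polynomially. For Maxwellian-type data we prove a second bound that holds for any measurable field solver and needs only a tail estimate for its error on independent particles. It covers NEOPIC with its discontinuous lifting and min–max normalization. Examples show that the linear dependence of the growth rate on the gain is optimal.

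## 1. Introduction

A particle simulation of a collisionless plasma alternates between computing a field and pushing the particles. The errors of the two steps feed each other, since a wrong field displaces the particles and displaced particles produce a wrong field. Convergence proofs usually close this loop with a Lipschitz estimate for the field solver.

Muralikrishnan et al. [1] introduced NEOPIC, whose field solver is a Fourier neural operator acting on the empirical measure of the particles. For $N$ particles and time step $\Delta t$, their Theorem 3 bounds the trajectory error $e^n$ at time $t_n$ by

$$\mathbb E\,e^n\le e^{\Lambda t_n}\Big(4|\chi|t_n\big(C_SN^{-1/2}+\varepsilon_{\rm NN}\big)+C_\tau t_n\Delta t^2\Big),\qquad \Lambda=2(1+2|\chi|L_\theta), \tag{1}$$

provided $\Delta t\le2/\Lambda$. Here $\chi$ is the charge-to-mass ratio, $C_S$ and $C_\tau$ are sampling and truncation constants, $\varepsilon_{\rm NN}$ is the model error, and $L_\theta$ is a Lipschitz constant of the network in the particle positions.

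The constant $L_\theta$ limits this result in three ways. First, it is large even for a perfect network. If the network reproduces the particle-in-Fourier (PIF) solver with $2m$ modes in each of $d$ directions, then $L_\theta\gtrsim m^d$, and (1) is small only for $N\ge\exp(cm^d)$. Second, training does not control $L_\theta$. Training noise penalizes a mean-square quantity $Q$, whose link with stability is described as heuristic in [1, Section 6]. Third, the network used in the experiments of [1] is discontinuous across the periodic boundary, so that (1) does not apply to it.

This raises the question *whether the error of a learned particle method can be bounded without Lipschitz stability of its field solver*. We answer it affirmatively, with the following results.

1. For the solutions and networks of [1], we replace $L_\theta$ in the exponent by an $L^2$ gain, which is at most $1$ for PIF at every resolution (Theorem 1). For smooth activations, a PIF teacher and a density bounded below, this gives
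$$\mathbb E\,e^n\le\eta_n+M\eta_n^2,\qquad \eta_n=Ce^{C(1+\sqrt Q)t_n}\Big(\frac{1+\sqrt Q+S_h}{\sqrt N}+\varepsilon_{\rm NN}+\Delta t^2\Big) \tag{2}$$
whenever $MN^{-1}\log N\le\Delta t\le1$ (Corollary 1). The constant $C$ is independent of the network, $M$ is polynomial in its size and weights, and $S_h$ is the noise level of the teacher.
2. For Maxwellian-type data, we bound the error of any measurable field solver by its error on independent particles alone (Theorem 2). This applies to the periodic NEOPIC solver as implemented (Theorem 3).
3. The growth rate cannot be sublinear in the gain, and the term $M\eta_n^2$ cannot be omitted (Proposition 2).

### 1.1. Related work

The argument behind (1) is of the type introduced by Dobrushin [2]. Lyu et al. [3] use a similar Lipschitz coupling for measure-valued neural networks. For the Coulomb force, the mean-field limit has been proved with a cut-off by Lazarovici and Pickl [4]. Without a cut-off, it has been proved by Duerinckx and Jabin [5] in two dimensions, and by He and Lin [6] in three dimensions for short times. Bresch et al. [7] and Nguyen [8] treat square-integrable forces. The works [4–8] use that the force is a sum over pairs, which a multilayer network is not. We make no new claim about singular pair forces.

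The closest precursor of Theorem 2 is the relative entropy method of Jabin and Wang [9], from which we take the comparison of the $N$-particle law with a product law. They consider bounded pair forces $K$ in continuous time and obtain a growth rate proportional to $\|K\|_{L^\infty}$. Lacker [10] allows nonlinear dependence on the measure in the presence of Brownian noise. Our scheme is deterministic and fully discrete, its force is an arbitrary function of all positions, and only a bounded range of deviations has to be controlled. We organize the proof with exponential stochastic inequalities in the spirit of [11].

The entropy method generally excludes compactly supported data [9]. For Theorem 1 we therefore combine a law of large numbers that is uniform over the possible fields with a stability estimate for the transport equation. This strategy was used by Holding [12] for noisy systems with Hölder pair forces; nets of test paths also appear in [6]. Here it lets the exponential of the Lipschitz constant enter only through the logarithm of a covering number.

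Sections 2 and 3 describe the scheme and the network. Sections 4 and 5 contain the two error analyses, Section 6 the examples, and Section 7 the conclusions.

## 2. The Vlasov–Poisson system and the particle scheme

### 2.1. The Vlasov–Poisson system

On $\mathbb T^d=[-\pi,\pi)^d$, $d\le3$, let the probability density $f(t,x,v)$ solve

$$\partial_tf+v\cdot\nabla_xf+\chi E\cdot\nabla_vf=0,\qquad E=\mathcal E[\rho],\qquad\rho=\int f\,dv,$$

where $\chi\ne0$ and $\mathcal E$ is the Fourier multiplier $-\mathrm ik/|k|^2$, $k\neq0$. We write $z=(x,v)$ and $\langle v\rangle=1+|v|$. Distances on $\mathbb T^d$ are periodic, and $L^p$ norms refer to Lebesgue measure.

**Assumptions.** Throughout, $f$ is a $C^1$ solution on $[0,T]$ and $E\in C^2([0,T]\times\mathbb T^d)$. We always assume (A2) and one of (A1), (A1′).

- (A1) *Compact support.* $f_0$ has compact support in $v$.
- (A1′) *Maxwellian type.* $0<f_0\le Ce^{-|v|^2/C}$ and $|\nabla_z\log f_0|\le C\langle v\rangle$.
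- (A2) *Sampling.* The initial particles $z_p^0$, $p=1,\dots,N$, with $N\ge3$, are iid samples of $f_0$.

The analysis in [1] assumes (A1). Its Landau, two-stream and bump-on-tail initial data satisfy (A1′). The letter $C$ denotes constants depending only on $d$, $\chi$, $T$ and the exact solution. It never depends on the field solver, $N$ or $\Delta t$.

### 2.2. Particle discretization

Let $0<\Delta t\le1$ and $t_j=j\Delta t$, and fix $n\ge1$ with $t_n\le T$. Given field values $g_p^j$, the kick–drift–kick scheme is

$$v_p^{j+1/2}=v_p^j+\tfrac{\Delta t}2\chi g_p^j,\qquad x_p^{j+1}=x_p^j+\Delta t\,v_p^{j+1/2},\qquad v_p^{j+1}=v_p^{j+1/2}+\tfrac{\Delta t}2\chi g_p^{j+1}. \tag{3}$$

Let $\bar Z^j=(\bar X^j,\bar V^j)$ be the exact flow from $0$ to $t_j$. The reference particles $\bar z_p^j=\bar Z^j(z_p^0)$ are iid samples of $f(t_j)$. We denote by $\mu_N^j$ and $\bar\mu_N^j$ the empirical measures of the numerical and reference positions, and set

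$$e^n=\|x^n-\bar x^n\|_N+\|v^n-\bar v^n\|_N,\qquad\|a\|_N^2=\frac1N\sum_p|a_p|^2.$$

Define the residual $r_p^j=g_p^j-E(t_j,x_p^j)$ and the shifted states

$$y_p^0=z_p^0,\qquad y_p^j=\big(x_p^j,v_p^j-\tfrac{\Delta t}2\chi r_p^j\big)\quad(j\ge1),\qquad \hat y_p^j=\big(x_p^j,v_p^j+\tfrac{\Delta t}2\chi r_p^j\big).$$

Let $\Psi_j$ be one step of (3) with the exact field. With $\tau_0=\Delta t/2$ and $\tau_j=\Delta t$ for $j\ge1$, the scheme becomes

$$\hat y_p^j=y_p^j+(0,\chi\tau_jr_p^j),\qquad y_p^{j+1}=\Psi_j(\hat y_p^j). \tag{4}$$

Each $\Psi_j$ is a composition of shears, and hence a volume-preserving bijection.

**Lemma 1 (Reduction to the residual).** *For any field values,*

$$|y_p^j-\bar z_p^j|\le C\Delta t^2\langle v_p^0\rangle^2+C\Delta t\sum_{i<j}|r_p^i|,\qquad e^n\le C\Delta t^2\|\langle v^0\rangle^2\|_N+C\Delta t\sum_{j\le n}\|r^j\|_N.$$

*Proof.* The map $\Psi_j$ is Lipschitz with constant $1+C\Delta t$. Along a characteristic, the velocity changes by at most $C$, and the first two time derivatives of $E$ are bounded by $C\langle v\rangle$ and $C\langle v\rangle^2$. Let $\Phi_j$ be the exact flow from $t_j$ to $t_{j+1}$. Taylor's formula, the error of the trapezoidal rule and the boundedness of $E$ give

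$$|\Psi_j(z)-\Phi_j(z)|\le C\min\big(\Delta t,\ \Delta t^3\langle v\rangle^2\big). \tag{5}$$

The first bound follows from (4), (5) and the discrete Gronwall inequality. Adding the last half kick gives the second. ∎

## 3. Nonuniform Fourier neural operator

### 3.1. The operator

We recall the network of [1], treating its Fourier coefficients as free variables $c=(c^\ell(k))$. Here $c^\ell(k)\in\mathbb C^{d_v}$, $0\le\ell<L$ and $k\in\{-m,\dots,m-1\}^d$. With a lifting $\mathcal P$, a projection $\mathcal Q$ and an activation $\sigma$, set

$$u^0=\mathcal P(x),\qquad u^{\ell+1}=\sigma\Big(W_\ell u^\ell+b_\ell+\mathrm{Re}\sum_kR_\ell(k)c^\ell(k)e^{\mathrm ik\cdot x}\Big),$$

$$F(x;c)=\big(u^\ell(x;c)e^{-\mathrm ik\cdot x}\big)_{\ell<L,\,k},\qquad H(x;c)=\mathcal Q\big(u^L(x;c)\big).$$

The last layer has the identity in place of $\sigma$. Since $u^\ell$ depends only on $c^0,\dots,c^{\ell-1}$, each probability measure $\mu$ determines a unique $c_\mu$ with $c_\mu=\int F(y;c_\mu)\,d\mu(y)$. The NEOPIC operator is $\mathcal G[\mu]=H(\cdot\,;c_\mu)$.

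**Assumptions.** The maps $\sigma$ and $\mathcal Q$ are Lipschitz, with constants $L_\sigma\ge1$ and $L_{\mathcal Q}$, and $\mathcal P$ is bounded and Borel. Where stated, we add the following.

- (A3) *Periodic lifting.* $\mathcal P$ is Lipschitz on $\mathbb T^d$, as in [1].
- (A3′) *Non-periodic lifting.* $\mathcal P$ is Lipschitz on the closed cube $[-\pi,\pi]^d$, on which all measures are then considered.
- (A4) *Smooth activation.* $\sigma$ and $\mathcal Q$ have Lipschitz derivatives, as for GELU networks.

**Constants of the network.** Put $\Gamma_\ell=L_\sigma(\|W_\ell\|+\sum_k\|R_\ell(k)\|)$, $U_0=\sup|\mathcal P|$ and $U_{\ell+1}=|\sigma(0)|+\Gamma_\ell U_\ell+L_\sigma|b_\ell|$, where $\sigma(0)\in\mathbb R^{d_v}$. On the convex set $\mathcal C=\{c:|c^\ell(k)|\le U_\ell\}$ we have $|u^\ell|\le U_\ell$, and $c_\mu\in\mathcal C$ for all $\mu$. Define

$$w_{\ell,k}=L_{\mathcal Q}L_\sigma\|R_\ell(k)\|\prod_{i>\ell}\Gamma_i,\qquad[\![\xi]\!]=\sum_{\ell,k}w_{\ell,k}|\xi^\ell(k)|,\qquad C_S=\sum_{\ell,k}w_{\ell,k}U_\ell.$$

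This is the constant $C_S$ of (1). The model errors are

$$\varepsilon_{\rm NN}=\sup_{t\le T}\|\mathcal G[\rho(t)]-E(t)\|_{L^\infty},\qquad\varepsilon_2=\sup_{t\le T}\|\mathcal G[\rho(t)]-E(t)\|_{L^2}.$$

The letters $M,M_1,M_2\ge2$ denote quantities bounded by a polynomial in $m$, $d_v$, the norms of the weights and biases, $U_0$, $|\sigma(0)|$, $|\mathcal Q(0)|$ and the Lipschitz constants assumed above. The polynomial depends only on $L$ and on the data that determine $C$.

Under (A3) or (A3′), the maps $F$ and $H$ are bounded by $M$ and $M$-Lipschitz in $(x,c)$ for $c\in\mathcal C$. If (A4) also holds, so are $\partial_cF$ and $\partial_cH$. These facts follow by induction over the layers.

### 3.2. Properties of the learned field operator

For probability measures $\mu,\nu$, let $\xi(\mu,\nu)=\int F(y;c_\nu)\,d(\mu-\nu)(y)$. Part (i) below restates the argument of [1, Lemma 3].

**Lemma 2 (Dependence on the measure).**

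(i) *$\|\mathcal G[\mu]-\mathcal G[\nu]\|_{L^\infty}\le[\![\xi(\mu,\nu)]\!]$ and $|c_\mu-c_\nu|\le M|\xi(\mu,\nu)|$. If $\mu$ is the empirical measure of $N$ iid samples of $\nu$, then $\mathbb E[\![\xi(\mu,\nu)]\!]^2\le C_S^2/N$.*

(ii) *Assume (A4), and (A3) or (A3′). Fix $\rho$, and let $\zeta(\mu)=\big|\int(F,\partial_cF)(y;c_\rho)\,d(\mu-\rho)(y)\big|$. There are matrices $B(x)$, depending on $\rho$ and bounded by $M$, such that*

$$\|\mathcal G[\mu]-\mathcal G[\rho]-B\,\xi(\mu,\rho)\|_{L^\infty}\le M\zeta(\mu)^2.$$

*Proof.* (i) Let $D_\ell=\sup_x|u^\ell(x;c_\mu)-u^\ell(x;c_\nu)|$, so that $D_0=0$. Then $|c_\mu^\ell(k)-c_\nu^\ell(k)|\le D_\ell+|\xi^\ell(k)|$, and therefore

$$D_{\ell+1}\le\Gamma_\ell D_\ell+L_\sigma\sum_k\|R_\ell(k)\|\,|\xi^\ell(k)|.$$

Iteration gives the first two bounds. The third follows from $\mathbb E|\xi^\ell(k)|^2\le U_\ell^2/N$ and Minkowski's inequality.

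(ii) Let $\mathsf A=\int\partial_cF(y;c_\rho)\,d\rho(y)$. By (i), $|c_\mu-c_\rho|\le M\zeta$. Expanding the equation for $c_\mu$ about $c_\rho$ gives

$$(I-\mathsf A)(c_\mu-c_\rho)=\xi(\mu,\rho)+O(M\zeta^2).$$

The matrix $\mathsf A$ is strictly block triangular, so $(I-\mathsf A)^{-1}=\sum_{i<L}\mathsf A^i$ is bounded by $M$. Expanding $H$ gives the claim with $B=\partial_cH(\cdot\,;c_\rho)(I-\mathsf A)^{-1}$. ∎

### 3.3. The gain and the training noise

The *gain* of the network at radius $\omega>0$ is

$$\kappa_\theta(\omega)=\sup\frac{\|\mathcal G[\rho']-\mathcal G[\rho(t)]\|_{L^2}}{\|\rho'-\rho(t)\|_{L^2}},$$

with the supremum over $t\le T$ and probability densities $\rho'$ satisfying $0<\|\rho'-\rho(t)\|_{L^2}\le\omega$.

In the setting of Lemma 2(ii), the linear response to a measure $\nu$ of zero mass is $D\mathcal G[\rho]\nu=B\int F(y;c_\rho)\,d\nu(y)$. Let $\kappa_\theta(0)$ be the supremum over $t\le T$ of the norm of $D\mathcal G[\rho(t)]$ from mean-zero $L^2$ to $L^2$, and let

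$$S_\theta^2=\sup_{t\le T}\int\big\|D\mathcal G[\rho(t)](\delta_y-\rho(t))\big\|_{L^2}^2\,\rho(t,y)\,dy.$$

A PIF teacher $\mathcal E_h$ is a multiplier $-\mathrm ik\,s_k/|k|^2$, with finitely many nonzero shape factors $s_k=s_{-k}\in[0,1]$. Put $S_h^2=\sum_{k\ne0}s_k^2/|k|^2$ and

$$Q=\sup_{t\le T}\iint|\Delta_t(x,y)|^2\rho(t,x)\rho(t,y)\,dx\,dy,\qquad\Delta_t(\cdot,y)=(D\mathcal G[\rho(t)]-\mathcal E_h)(\delta_y-\rho(t)).$$

The double integral is the regularizer of [1, Proposition 2] at the density $\rho(t)$. It appears in the expected training loss, divided by the number of training particles.

**Proposition 1 (Size of the gain).**

(i) *For every network, $\kappa_\theta(\omega)\le(2\pi)^dC_S$.*

(ii) *If $\mathcal G$ is the truncation of $\mathcal E$ to $|k|_\infty<m$, then $\kappa_\theta(\omega)\le1$, whereas $L_\theta\ge((2m-1)^d-1)/(d(2\pi)^d)$.*

(iii) *In the setting of Lemma 2(ii), $\kappa_\theta(\omega)\le\kappa_\theta(0)+M\omega$. If also $\rho\ge\rho_{\min}>0$, then*

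$$\kappa_\theta(0)\le1+\sqrt Q/\rho_{\min},\qquad S_\theta\le S_h+\sqrt{Q/\rho_{\min}}.$$

*Proof.* (i) Use Lemma 2(i) and $[\![\xi(\rho',\rho)]\!]\le C_S\|\rho'-\rho\|_{L^1}$.

(ii) The multiplier is bounded by $1$. The field $\mathcal G[\delta_0]$ is $L_\theta$-Lipschitz, and its divergence at $0$ is $(2\pi)^{-d}((2m-1)^d-1)$.

(iii) The first bound follows from Lemma 2(ii), since $\zeta(\rho')\le M\|\rho'-\rho\|_{L^2}$. On mean-zero functions, $D\mathcal G-\mathcal E_h$ has kernel $\Delta_t$, whose $L^2(dx\,dy)$ norm is at most $\sqrt Q/\rho_{\min}$. Also $\|\mathcal E_h\|_{L^2\to L^2}\le1$, which gives the second bound. The last bound is the triangle inequality in $L^2(dx\,\rho(y)dy)$, together with $\|\mathcal E_h\delta_y\|_{L^2}\le S_h$. ∎

## 4. Error analysis for Lipschitz networks

In this section $g_p^j=\mathcal G[\mu_N^j](x_p^j)$.

### 4.1. Convergence of trajectories and fields

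**Theorem 1 (Trajectory and field error).** *Assume (A1), (A2) and (A3). There are constants $C$ and $M$ such that the following holds if $N\Delta t\ge M\log N$.*

(i) *Let $0<\omega\le1$, $\kappa=1+\kappa_\theta(\omega)$ and*

$$\eta_n=Ce^{C\kappa t_n}\big((1+C_S)N^{-1/2}+\varepsilon_{\rm NN}+\Delta t^2\big).$$

*Then*

$$\mathbb E\,e^n\le\eta_n+M\omega^{-2}\eta_n^2,\qquad\mathbb E\|\mathcal G[\mu_N^n]-E(t_n)\|_{L^2}\le\kappa\eta_n+M\omega^{-2}\eta_n^2.$$

(ii) *If (A4) holds as well, the same bounds hold with $\kappa=1+\kappa_\theta(0)$, with $S_\theta$ in place of $C_S$, and without the factor $\omega^{-2}$.*

*Proof.* **Step 1: prescribed coefficients.** Fix a deterministic sequence $\mathbf c=(c_0,\dots,c_n)\in\mathcal C^{n+1}$. Advance a single particle from $z$ by (3) in the fields $H(\cdot\,;c_j)$. Let $Y^j(z)$ be its shifted state in (4), $X^j(z)$ its position, and $\tilde\rho^j$ the density of $X^j(z)$ for $z\sim f_0$. With the residual field $r^j=H(\cdot\,;c_j)-E(t_j)$, set

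$$a_j=\Delta t^2+\Delta t\sum_{i<j}\|r^i\|_{L^2},\qquad A_j=\Delta t^2+\Delta t\sum_{i<j}\|r^i\|_{L^\infty}.$$

Suppose that $A_j\le1$. By (4), the maps $Y^i$, $i\le j$, are volume-preserving bijections that change velocities by at most $C$. Choose $\mathcal D=\mathbb T^d\times\{|v|\le C\}$ so large that $f_0$ and $f(t_j)\circ Y^j$ vanish outside $\mathcal D$. A change of variables gives

$$\|r^i\circ X^i\|_{L^2(\mathcal D)}\le C\|r^i\|_{L^2},\qquad i\le j. \tag{6}$$

Lemma 1 then yields $\sup_{\mathcal D}|Y^j-\bar Z^j|\le CA_j$ and $\|Y^j-\bar Z^j\|_{L^2(\mathcal D)}\le Ca_j$.

The density of $Y^j(z)$ is $\tilde f=f_0\circ(Y^j)^{-1}$. Since $f_0=f(t_j)\circ\bar Z^j$ and $f(t_j)$ is Lipschitz,

$$\|\tilde f-f(t_j)\|_{L^2}=\|f(t_j)\circ\bar Z^j-f(t_j)\circ Y^j\|_{L^2(\mathcal D)}\le Ca_j.$$

Both densities vanish for $|v|>C$, so

$$\|\tilde\rho^j-\rho(t_j)\|_{L^2}\le Ca_j\le CA_j. \tag{7}$$

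**Step 2: a uniform law of large numbers.** Write $\delta_Nh=N^{-1}\sum_ph(z_p^0)-\int hf_0\,dz$. For $j\le n$, consider the real components of

$$h_1=F(X^j;c_{\tilde\rho^j})-F(\bar X^j;c_{\rho(t_j)}),\qquad h_2=F(X^j;c_{\rho(t_j)})-F(\bar X^j;c_{\rho(t_j)}),\qquad h_3=|r^j(X^j)|^2.$$

Suppose each $c_i$ is changed by at most $\iota$. One step of (3) multiplies the difference of the two trajectories by at most $1+M\Delta t$ and adds at most $M\Delta t\,\iota$. Thus $X^j$ changes by at most $e^M\iota$. By Lemma 2(i), the same is true of $c_{\tilde\rho^j}$, and hence of $h_1,h_2,h_3$, after enlarging $M$.

The set $\mathcal C$ has dimension and diameter at most $M$, and $n+1\le2T/\Delta t$. So $\mathcal C^{n+1}$ has a net of mesh $e^{-M}N^{-2}$ with at most $\exp(M\Delta t^{-1}\log N)$ points. For a fixed real function $h$, Hoeffding's inequality gives

$$\mathbb P(|\delta_Nh|>\delta\sup|h|)\le2e^{-N\delta^2/2},$$

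with the supremum over $\operatorname{supp}f_0$. Take a union bound over the net, the times and the components. With probability at least $1-1/N$,

$$|\delta_Nh|\le\delta\sup|h|+3N^{-2},\qquad\delta=\Big(\frac{M\log N}{N\Delta t}\Big)^{1/2}, \tag{8}$$

for all these functions and all $\mathbf c\in\mathcal C^{n+1}$ simultaneously. The term $3N^{-2}$ accounts for passing to the nearest point of the net. By choosing the constant in the hypothesis $N\Delta t\ge M\log N$ last, we may assume $\delta\le M_1^{-2}$ and $N\ge M_1$ for the constant $M_1$ fixed below.

**Step 3: closing the loop.** On the event (8) we may take the random sequence $c_j=c_{\mu_N^j}$. Then $x_p^j=X^j(z_p^0)$ and

$$\xi(\mu_N^j,\tilde\rho^j)=\bar\xi^j+\delta_Nh_1,\qquad\bar\xi^j:=\xi(\bar\mu_N^j,\rho(t_j)).$$

If $A_j\le1$, Step 1 and Lemma 2(i) give $\sup|h_1|+\sup|h_2|\le MA_j$. They also give, for a suitable $M_1$,

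$$\|\mathcal G[\mu_N^j]-\mathcal G[\tilde\rho^j]\|_{L^\infty}\le[\![\bar\xi^j]\!]+M_1(\delta A_j+N^{-2}),\qquad\|\mathcal G[\tilde\rho^j]-\mathcal G[\rho(t_j)]\|_{L^\infty}\le M_1a_j.$$

Introduce

$$\|r\|_*=\|r\|_{L^2}+M_1^{-1}\|r\|_{L^\infty},\qquad\alpha_j=\Delta t^2+\Delta t\sum_{i<j}\|r^i\|_*,$$

so that $a_j\le\alpha_j$ and $A_j\le M_1\alpha_j$. By (7), there is $M_2$ such that $\alpha_j\le\omega/M_2$ implies both $A_j\le1$ and $\|\tilde\rho^j-\rho(t_j)\|_{L^2}\le\omega$. In that case, with $s^j=[\![\bar\xi^j]\!]+1/N$,

$$\|\mathcal G[\mu_N^j]-\mathcal G[\tilde\rho^j]\|_*\le C(s^j+\alpha_j), \tag{9}$$

and the definition of the gain gives $\|\mathcal G[\tilde\rho^j]-\mathcal G[\rho(t_j)]\|_*\le C\kappa\alpha_j$. Adding the model error,

$$\|r^j\|_*\le C(s^j+\varepsilon_{\rm NN})+C\kappa\alpha_j. \tag{10}$$

Since $\alpha_{j+1}=\alpha_j+\Delta t\|r^j\|_*$, induction and the discrete Gronwall inequality show that

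$$\alpha_j\le\Theta:=Ce^{C\kappa t_n}\Big(\Delta t^2+\varepsilon_{\rm NN}+\Delta t\sum_{i\le n}s^i\Big),\qquad j\le n+1,$$

provided $\Theta\le\omega/M_2$. By (6), and (8) for $h_3$,

$$\frac1N\sum_p|r^j(x_p^j)|^2\le C\|r^j\|_{L^2}^2+\delta\|r^j\|_{L^\infty}^2+3N^{-2}\le C\|r^j\|_*^2+3N^{-2}.$$

Lemma 1 now gives $e^n\le C\Theta$, and (10) gives $\|r^n\|_{L^2}\le Cs^n+C\kappa\Theta$.

**Step 4: expectations.** By Lemma 2(i) and Minkowski's inequality, $C(\mathbb E\Theta^2)^{1/2}\le\eta_n$ once the constant in $\eta_n$ is large enough. The probability that (8) fails or that $\Theta>\omega/M_2$ is at most

$$N^{-1}+M_2^2\omega^{-2}\,\mathbb E\Theta^2\le M\omega^{-2}\eta_n^2.$$

On that event $e^n+\|r^n\|_{L^2}\le M$, because $|H|\le M$. This proves (i).

**Step 5: smooth activations.** Apply Lemma 2(ii) about $\rho(t_j)$ to $\mu_N^j$ and to $\tilde\rho^j$, and subtract. The linear terms give $B(\bar\xi^j+\delta_Nh_2)$. If $A_j\le1$, Step 1 gives

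$$\zeta(\mu_N^j)+\zeta(\tilde\rho^j)\le\zeta(\bar\mu_N^j)+MA_j.$$

Choosing $M_1$ larger, we thus have $\mathbb E\|B\bar\xi^j\|_{L^\infty}^2\le M_1^2/N$ and

$$\|\mathcal G[\mu_N^j]-\mathcal G[\tilde\rho^j]-B\bar\xi^j\|_{L^\infty}\le M_1\big(\delta A_j+N^{-2}+\zeta(\bar\mu_N^j)^2+A_j^2\big).$$

By Proposition 1(iii), we can fix $\omega=1/M$ with $\omega\le M_1^{-3}$ and $\kappa_\theta(\omega)\le\kappa_\theta(0)+1$. For $\alpha_j\le\omega/M_2$ we then have $M_1A_j^2\le\alpha_j$. Hence (9) holds with

$$s^j=\|B\bar\xi^j\|_*+M_1\zeta(\bar\mu_N^j)^2+1/N.$$

Independence gives $\mathbb E\|B\bar\xi^j\|_{L^2}^2\le S_\theta^2/N$ and $\mathbb E\zeta(\bar\mu_N^j)^4\le M/N^2$. So $(\mathbb E(s^j)^2)^{1/2}\le(S_\theta+2)N^{-1/2}$ for $N\ge M$. The rest of Steps 3 and 4 is unchanged. ∎

**Corollary 1 (Growth rate in terms of the regularizer).** *In Theorem 1(ii), suppose that $\rho\ge\rho_{\min}>0$. Then (2) holds for every PIF teacher, with $C$ depending also on $\rho_{\min}$.*

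*Proof.* Insert Proposition 1(iii) into Theorem 1(ii). ∎

**Remark 1 (Interpretation).** Consider networks of fixed depth whose width and weights grow at most polynomially in $m$, with bounded $Q$ and a teacher using the same modes. Take $\Delta t=N^{-1/4}$. Then (2) gives $\mathbb E\,e^n\le2\eta_n$, with a growth rate independent of $m$, as soon as $1/N$ and $\varepsilon_{\rm NN}$ are below a constant times a fixed negative power of $m$. The network representing PIF [1, Proposition 1] is such a family. For it, (1) requires $N\ge\exp(cm^d)$ by Proposition 1(ii).

### 4.2. Convergence of the distribution function

For a bounded Lipschitz observable $\varphi$, comparison with the reference particles gives, as in [1, Theorem 4],

$$\mathbb E\Big|\frac1N\sum_p\varphi(z_p^n)-\int\varphi f(t_n)\,dz\Big|\le\operatorname{Lip}(\varphi)\,\mathbb E\,e^n+\|\varphi\|_{L^\infty}N^{-1/2}.$$

Each of our bounds on $\mathbb E\,e^n$ therefore passes to the distribution function.

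## 5. Error analysis for arbitrary field solvers

### 5.1. Setting and notation

A *field solver* is now any Borel map $G:(\mathbb T^d)^N\to(\mathbb R^d)^N$, and $g^j=G(x^j)$. For a configuration $X=(x_p)_p$, let

$$\mathcal R_j(X)=\big\|\big(G_p(X)-E(t_j,x_p)\big)_p\big\|_N.$$

Our only assumption on $G$ concerns independent particles and involves no time stepping.

- (A5) *Consistency.* There are $\varepsilon\ge0$, $\kappa\ge1$ and $\omega\in(0,\infty]$ such that, for $j\le n$ and $X\sim\rho(t_j)^{\otimes N}$,
$$\mathbb P\big(\mathcal R_j(X)>\varepsilon+\kappa u\big)\le e^{-Nu^2}\qquad\text{for all real }u\in[0,\omega].$$

We assume (A1′) in this section. The exact flow and its inverse are $C$-Lipschitz and change velocities by at most $C$. Hence the bounds of (A1′) hold for $f(t)$, $t\le T$. Since $f$ is positive and continuous, we also have $1/C\le\rho\le C$.

**Lemma 3 (One-particle exponential moments).** *There is a constant $C_0=C$ such that, for $0<\tau\le\lambda$, $r\in\mathbb R^d$ and all $t,x,j$,*

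$$\int\Big(\frac{f(t,x,v)}{f(t,x,v+\chi\tau r)}\Big)^{\lambda/\tau}\frac{f(t,x,v)}{\rho(t,x)}\,dv\le e^{C_0\lambda^2|r|^2}, \tag{11}$$

$$\int\Big(\frac{f(t_j,z)}{f(t_{j+1},\Psi_j(z))}\Big)^{1/\Delta t}f(t_j,z)\,dz\le e^{C_0\Delta t^4}. \tag{12}$$

*Proof.* Let $U$ be a random variable with $\mathbb Ee^{-U}=1$, and let $q\ge1$. Then

$$\mathbb Ee^{qU}=1+\mathbb E\big[(e^{qU}-1-qU)+q(e^{-U}-1+U)\big]\le1+\mathbb E\big[q^2U^2e^{q|U|}\big]. \tag{13}$$

In both integrals let $U$ be the logarithm of the ratio. Then $\mathbb Ee^{-U}=1$, because translations and $\Psi_j$ preserve volume.

For (11), take $q=\lambda/\tau$ and $s=\lambda|r|$. The gradient bound gives $q|U|\le Cs(\langle v\rangle+s)$. As $f/\rho\le Ce^{-|v|^2/C}$, the right side of (13) is at most $1+Cs^2e^{Cs^2}\le e^{2Cs^2}$.

For (12), take $q=1/\Delta t$. Since $f(t_j,z)=f(t_{j+1},\Phi_j(z))$, (5) gives $q|U|\le C\min(\langle v\rangle,\Delta t^2\langle v\rangle^3)$. The right side of (13) is at most $1+C\Delta t^4\,\mathbb E[\langle v\rangle^6e^{C\langle v\rangle}]\le1+C\Delta t^4$. ∎

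### 5.2. Convergence of trajectories and fields

**Theorem 2 (Convergence from consistency).** *Assume (A1′), (A2) and (A5). There is a constant $C$ such that, with*

$$\eta_n=Ce^{C\kappa t_n}\big(\varepsilon+N^{-1/2}+\Delta t^2\big),$$

*the following holds for all $N$ and all $\Delta t\le1$.*

(i) *If $\omega=\infty$, then $\mathbb E(e^n)^2\le\eta_n^2$ and $\mathbb E\|r^n\|_N^2\le\kappa^2\eta_n^2$.*

(ii) *If $\eta_n\le\omega<\infty$, the same bounds hold with the expectations restricted to an event $\Omega_n$ satisfying*

$$\mathbb P(\Omega_n^c)\le(n+1)\exp\big(-\tfrac14N\omega^2e^{-C\kappa t_n}\big).$$

*Proof.* (i) We allow $G$ to depend on $j$, which is needed for (ii). Put

$$J=1+N\varepsilon^2/\kappa^2+C_0N\Delta t^4.$$

For a random variable $V$ and a number $K>0$, write $V\preceq K$ if $\mathbb Ee^{V/K}\le e^J$. This relation is preserved by positive scaling of both sides and by increasing $K$, and it implies $\mathbb EV\le KJ$. By Hölder's inequality, $V\preceq K$ and $V'\preceq K'$ imply $V+V'\preceq K+K'$.

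**Step 1: change of measure.** The first map in (4) translates the $N$ velocities by a Borel function of the $N$ positions. By Fubini's theorem it is a volume-preserving bijection, however irregular $G$ is. Thus the configurations $y^j$ and $\hat y^j$ are images of $z^0$ under volume-preserving bijections. Define

$$\mathcal L_j=\sum_p\log\frac{f_0(z_p^0)}{f(t_j,y_p^j)},\qquad\hat{\mathcal L}_j=\sum_p\log\frac{f_0(z_p^0)}{f(t_j,\hat y_p^j)}.$$

For every Borel function $\Xi$ of $N$ phase-space points, a change of variables gives

$$\mathbb E\exp\big(\Xi(y^j)-\mathcal L_j\big)=\int e^\Xi\,df(t_j)^{\otimes N}.$$

Consequently,

$$\mathcal L_j\preceq K\quad\text{and}\quad\int e^\Xi\,df(t_j)^{\otimes N}\le e^J\qquad\text{imply}\qquad\Xi(y^j)\preceq K+1. \tag{14}$$

The same holds with $\hat{\mathcal L}_j$ and $\hat y^j$. We now construct numbers $K_j$ with $\mathcal L_j\preceq K_j$, starting from $\mathcal L_0=0$ and $K_0=1$.

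**Step 2: the residual.** By (A5), under the product law the variable $N(\mathcal R_j-\varepsilon)_+^2/\kappa^2$ exceeds $s$ with probability at most $e^{-s}$. Since $\mathcal R_j^2\le2\varepsilon^2+2(\mathcal R_j-\varepsilon)_+^2$,

$$\int\exp\Big(\frac{N\mathcal R_j^2}{4\kappa^2}\Big)\,df(t_j)^{\otimes N}\le2\exp\Big(\frac{N\varepsilon^2}{2\kappa^2}\Big)\le e^J.$$

By (14),

$$N\|r^j\|_N^2\preceq4\kappa^2(K_j+1). \tag{15}$$

**Step 3: the residual kick.** Let $\lambda=\Delta t+1/\kappa$ and $r_p=G_p(X)-E(t_j,x_p)$, and take

$$\Xi=\frac\lambda{\tau_j}\sum_p\log\frac{f(t_j,x_p,v_p)}{f(t_j,x_p,v_p+\chi\tau_jr_p)}-C_0\lambda^2\sum_p|r_p|^2.$$

Under the product law, conditioning on the positions fixes every $r_p$ and leaves the velocities independent. So (11) gives $\int e^\Xi\,df(t_j)^{\otimes N}\le1$. Moreover,

$$\hat{\mathcal L}_j-\mathcal L_j=\frac{\tau_j}\lambda\big(\Xi(y^j)+C_0\lambda^2N\|r^j\|_N^2\big).$$

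We have $(\tau_j/\lambda)(1+4C_0\lambda^2\kappa^2)\le C(\kappa\Delta t+\kappa^2\Delta t^2)$. Therefore (14) and (15) give $\hat{\mathcal L}_j\preceq\hat K_j$, where

$$\hat K_j+1=\big(1+C\kappa\Delta t+C\kappa^2\Delta t^2\big)(K_j+1).$$

**Step 4: the step with the exact field.** The increment $(\mathcal L_{j+1}-\hat{\mathcal L}_j)/\Delta t$ is a function of $\hat y^j$. By (12), its exponential has integral at most $e^{C_0N\Delta t^4}\le e^J$ under the product law. By (14), we may take $K_{j+1}+1=(1+\Delta t)(\hat K_j+1)$. Since $1+Cs+Cs^2\le e^{C's}$ for all $s\ge0$, there is a constant $C_1=C$ with

$$K_j+1\le2e^{C_1\kappa t_j}. \tag{16}$$

Now (15) yields

$$\mathbb E\|r^j\|_N^2\le8\kappa^2e^{C_1\kappa t_j}J/N\le C\kappa^2e^{C_1\kappa t_j}\big(\varepsilon^2+N^{-1}+\Delta t^4\big).$$

Lemma 1, Minkowski's inequality and $\kappa t_n\le e^{\kappa t_n}$ give the bound on $e^n$.

(ii) Let $\mathcal A_j=\{X:\mathcal R_j(X)>\varepsilon+\kappa\omega\}$. At step $j$, replace $G$ on $\mathcal A_j$ by the exact field. The modified solver satisfies (A5) for all $u\ge0$, so (i) and (16) apply to it.

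Let $\Omega_n$ be the event that the modified scheme has $x^j\notin\mathcal A_j$ for all $j\le n$. On $\Omega_n$ the two schemes coincide up to step $n$. The function $\Xi=N\omega^2\mathbf 1_{\mathcal A_j}$ satisfies $\int e^\Xi\,df(t_j)^{\otimes N}\le2$ by (A5). Thus (14) and Markov's inequality give

$$\mathbb P(x^j\in\mathcal A_j)\le\exp\big(J-\tfrac12N\omega^2e^{-C_1\kappa t_n}\big).$$

If the constant in $\eta_n$ is large enough, $\eta_n\le\omega$ implies $J\le\frac14N\omega^2e^{-C_1\kappa t_n}$. Summing over $j$ finishes the proof. ∎

### 5.3. The implemented network

On periodic domains, the code of [1] uses a linear lifting, which satisfies (A3′) but in general not (A3). It first maps the bounding box of $X$ affinely onto $[-\pi,\pi]^d$, coordinate by coordinate, giving positions $X'$ with empirical measure $\mu_{X'}$. It then returns

$$G_p(X)=\mathcal G[\mu_{X'}](x_p')-\frac1N\sum_q\mathcal G[\mu_{X'}](x_q')+\vartheta_p(X). \tag{17}$$

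We have absorbed fixed output scalings into $\mathcal Q$. The term $\vartheta$ is any Borel perturbation with $\|\vartheta\|_N\le\varepsilon_{\rm num}$, such as the error of nonuniform FFTs. On the null set where the box degenerates, we put $X'=X$.

We use the following concentration inequality. Let $V_1,\dots,V_N$ be iid centred variables in a separable Hilbert space, with $\|V_1\|\le R$, $\mathbb E\|V_1\|^2\le S^2$ and $\mathbb E\langle h,V_1\rangle^2\le\Sigma^2$ for all unit vectors $h$. By Bousquet's inequality [13], $Z=\|\sum_pV_p\|$ exceeds $\mathbb EZ+\sqrt{2s(N\Sigma^2+2R\,\mathbb EZ)}+Rs/3$ with probability at most $e^{-s}$. Since $\mathbb EZ\le S\sqrt N$, this implies

$$\mathbb P\big(Z/N>2SN^{-1/2}+2\Sigma w+2Rw^2\big)\le e^{-Nw^2}. \tag{18}$$

For $N^{-1/2}\le w\le1$, taking $S=\Sigma=R$ bounds the threshold by $6Rw$.

**Theorem 3 (Discontinuous networks).** *Assume (A1′) and (A2).*

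(i) *For any bounded Borel lifting, the solver $G_p(X)=\mathcal G[\mu_X](x_p)$ satisfies, for all $N$ and all $\Delta t\le1$,*

$$\mathbb E\,e^n\le Ce^{C(1+C_S)t_n}\big((1+C_S)N^{-1/2}+\varepsilon_{\rm NN}+\Delta t^2\big).$$

(ii) *Assume (A3′) and (A4), and use the solver (17). Let $\kappa=1+\kappa_\theta(0)+\varepsilon_{\rm NN}$ and*

$$\eta_n=Ce^{C\kappa t_n}\big((\kappa+S_\theta)N^{-1/2}+\varepsilon_2+\varepsilon_{\rm num}+\Delta t^2\big).$$

*If $\eta_n\le1/M$, then*

$$\mathbb E\,e^n\le\eta_n+Mn\exp\big(-Ne^{-C\kappa t_n}/M\big).$$

*Proof.* Let $\rho=\rho(t_j)$, $E=E(t_j)$, $X\sim\rho^{\otimes N}$ and $\xi=\xi(\mu_X,\rho)$.

(i) By Lemma 2(i), $\mathcal R_j\le\varepsilon_{\rm NN}+[\![\xi]\!]$ and $\mathbb E[\![\xi]\!]\le C_SN^{-1/2}$. Moving one particle changes $[\![\xi]\!]$ by at most $2C_S/N$. The bounded differences inequality [14] therefore gives

$$\mathbb P\big([\![\xi]\!]>C_SN^{-1/2}+\sqrt2\,C_Su\big)\le e^{-Nu^2},\qquad u\ge0.$$

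Theorem 2(i) applies.

(ii) Let $N^{-1/2}\le w\le1/M$ and $\phi=\mathcal G[\rho]-E$. Subtracting the mean is an orthogonal projection for $\|\cdot\|_N$, so

$$\mathcal R_j\le\varepsilon_{\rm num}+\Big|\frac1N\sum_pE(x_p)\Big|+\|\phi(x_p)\|_N+\big\|\mathcal G[\mu_{X'}](x_p')-\mathcal G[\mu_X](x_p)\big\|_N+\big\|(\mathcal G[\mu_X]-\mathcal G[\rho])(x_p)\big\|_N.$$

We bound the last four terms, each outside an event of probability at most $Ce^{-Nw^2}$.

*Mean field.* The multiplier of $\mathcal E$ is odd, so $\int E\rho\,dx=0$. By (18), this term is at most $Cw$.

*Model error.* Let $\bar\varepsilon^2=\int|\phi|^2\rho\,dx\le C\varepsilon_2^2$. Apply (18) to $|\phi(x_p)|^2-\bar\varepsilon^2$, with $R=\varepsilon_{\rm NN}^2$ and $S=\Sigma=\varepsilon_{\rm NN}\bar\varepsilon$. This gives $\|\phi(x_p)\|_N\le\bar\varepsilon+2\varepsilon_{\rm NN}w$.

*Normalization.* Since $\rho\ge1/C$, a slab of width $Cw^2$ along a face of the cube is empty with probability at most $e^{-Nw^2}$. If none of the $2d$ slabs is empty, then $\max_p|x_p'-x_p|\le Cw^2$ in the Euclidean distance of the cube. By (A3′) and Lemma 2(i), this term is at most $Mw^2$.

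*Sampling.* By (18),

$$\zeta(\mu_X)+\Big\|\int B^{\mathsf T}B\,d(\mu_X-\rho)\Big\|\le Mw.$$

Hence $\|B(x_p)\xi\|_N^2\le C\|B\xi\|_{L^2}^2+Mw^3$. By Lemma 2(ii), the sampling term is at most $C\|B\xi\|_{L^2}+Mw^{3/2}$.

Now $B\xi$ is the mean of the variables $V_p=D\mathcal G[\rho](\delta_{x_p}-\rho)\in L^2$, for which we may take $R=M$ and $S=S_\theta$. For a unit vector $h\in L^2$, the function $\psi(y)=\langle h,D\mathcal G[\rho](\delta_y-\rho)\rangle$ satisfies $\int\psi\rho=0$ and

$$\int\psi^2\rho=\langle h,D\mathcal G[\rho](\psi\rho)\rangle\le\kappa_\theta(0)\|\psi\rho\|_{L^2}\le C\kappa_\theta(0)\Big(\int\psi^2\rho\Big)^{1/2}.$$

So we may take $\Sigma=C\kappa_\theta(0)$, and (18) gives $\|B\xi\|_{L^2}\le2S_\theta N^{-1/2}+C\kappa_\theta(0)w+Mw^2$.

For $w\le1/M$ with $M$ large enough, all terms of order $w^{3/2}$ and $w^2$ are at most $w$. Altogether,

$$\mathbb P\big(\mathcal R_j>C(\varepsilon_{\rm num}+\varepsilon_2+S_\theta N^{-1/2}+\kappa w)\big)\le Ce^{-Nw^2}.$$

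Take $w=u+CN^{-1/2}$ to absorb the prefactor. This is admissible for $u\le1/M$, since $\eta_n\le1/M$ forces $N\ge M$. We obtain (A5) with slope $C\kappa$, radius $1/M$ and

$$\varepsilon=C\big(\varepsilon_{\rm num}+\varepsilon_2+(\kappa+S_\theta)N^{-1/2}\big).$$

Apply Theorem 2(ii) on $\Omega_n$. On $\Omega_n^c$ use $e^n\le C\Delta t^2\|\langle v^0\rangle^2\|_N+M$, which follows from Lemma 1. ∎

**Remark 2 (Comparison with the training loss).** Proposition 1(iii) applies to Theorem 3(ii), so its growth rate is at most $C(1+\sqrt Q+\varepsilon_{\rm NN})$. The additive model error is the mean-square error $\varepsilon_2$, in place of the uniform error in (1).

## 6. Sharpness of the bounds

Let $\varphi$ be a smooth probability density on $\mathbb R^d$ such that $\hat\varphi(s)=\int e^{-\mathrm isv_1}\varphi\,dv$ is nonnegative everywhere and at least $1/2$ on $[0,1]$. We use the stationary solution $f=(2\pi)^{-d}\varphi(v)$, for which $E=0$. The autocorrelation of a narrow bump gives an example with (A1), and the standard Maxwellian gives one with (A1′). Let $\mathbf e_i$ be the coordinate vectors.

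**Proposition 2 (Lower bounds).**

(i) *For every integer $k\ge1$ there is a network satisfying (A3) and (A4), with $\varepsilon_{\rm NN}=0$ and $\kappa_\theta(\omega)+S_\theta+C_S\le Ck$ for all $\omega\ge0$, such that*

$$\mathbb E\,e^n\ge\frac{2^{kt_n-3}-1}{k\sqrt N}\qquad\text{for all }\Delta t\le\frac1{4k}\text{ and }N\ge N_0(k,T).$$

(ii) *Let $d\ge2$ and $\epsilon=\Delta t=T/n$. There are networks satisfying (A3) and (A4), with weights $O(1/\epsilon)$, $\kappa_\theta(0)=S_\theta=0$ and $\varepsilon_{\rm NN}\le C\epsilon$, for which $\mathbb E\,e^n\ge1/C$ for all small $\epsilon$ and all $N\ge\epsilon^{-4}$.*

*Proof.* (i) One layer with a constant lifting and a single mode represents

$$\chi\mathcal G[\mu](x)=-64k\,\mathbf e_1\int\sin\big(k(x_1-y_1)\big)\,d\mu(y).$$

Its constants have the stated size. We write $x$ for the first coordinate and put

$$\gamma_j=N^{-1/2}\sum_pe^{-\mathrm ikx_p^j},\qquad\gamma_j^0=N^{-1/2}\sum_pe^{-\mathrm ik\bar x_p^j}.$$

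For unwrapped positions, (3) gives

$$x_p^n-\bar x_p^n=-\frac{64k}{\sqrt N}\sum_{j<n}\tau_j(t_n-t_j)\operatorname{Im}\big(e^{\mathrm ikx_p^j}\gamma_j\big).$$

By Gronwall's inequality, the fourth moments of $\gamma_j$ and of $\sqrt N\max_p|x_p^j-\bar x_p^j|$ are bounded in terms of $k$ and $T$.

Expand $\gamma_n$ to first order in the displacements. In the result, replace $x_p^j$ by $\bar x_p^j$, and replace averages over the reference particles by their means,

$$\mathbb Ee^{-\mathrm ik(\bar x^n-\bar x^j)}=\hat\varphi(k(t_n-t_j)),\qquad\mathbb Ee^{-\mathrm ik(\bar x^n+\bar x^j)}=0.$$

Each operation costs $O(N^{-1/2})$ in $L^2(\mathbb P)$, uniformly in $\Delta t$. By Gronwall's inequality again, $\gamma_n=\gamma_n^*+O(N^{-1/2})$ in $L^2(\mathbb P)$, where

$$\gamma_n^*=\gamma_n^0+32k\sum_{j<n}\tau_j\,k(t_n-t_j)\,\hat\varphi(k(t_n-t_j))\,\gamma_j^*.$$

The numbers $\nu_n=\mathbb E[\gamma_n^*\overline{\gamma_0^0}]$ solve the same equation with forcing $\hat\varphi(kt_n)$. All its coefficients are nonnegative, so $\nu_n\ge1/2$ for $kt_n\le1$.

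For $kt_n>1$, keep only the indices with $\frac12\le k(t_n-t_j)\le1$. Their weights $\tau_j$ sum to at least $1/(4k)$, and $s\hat\varphi(s)\ge1/4$ on $[\frac12,1]$. Thus $\nu_n$ is at least twice the minimum of these $\nu_j$. Induction gives $\nu_n\ge2^{kt_n-2}$, and hence $(\mathbb E|\gamma_n^*|^2)^{1/2}\ge2^{kt_n-2}$.

The variable $\gamma_n^*$ is a normalized sum of bounded centred iid variables, so $\mathbb E|\gamma_n^*|^4\le3(\mathbb E|\gamma_n^*|^2)^2+O(1/N)$. By Hölder's inequality,

$$\mathbb E|\gamma_n^*|\ge(\mathbb E|\gamma_n^*|^2)^{3/2}(\mathbb E|\gamma_n^*|^4)^{-1/2}.$$

It follows that $\mathbb E|\gamma_n|\ge2^{kt_n-3}$ for large $N$. Finally, $\mathbb E|\gamma_n^0|\le1$ and $|\gamma_n-\gamma_n^0|\le k\sqrt N\,e^n$.

(ii) Let $\sigma$ be the GELU and $\psi(s)=\sigma(s)+\sigma(-s)$. Then $\psi$ is Lipschitz, $\psi(0)=\psi'(0)=0$, and $\psi(s)>0$ for $s\ne0$. Since $\sigma(s)-\sigma(-s)=s$, one layer with lifting $(1,\sin x_1)$ and a two-layer projection represents

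$$\chi\mathcal G[\mu](x)=\epsilon\sin(x_1)\,\mathbf e_1+\psi\Big(\frac1\epsilon\int\cos y_1\,d\mu(y)\Big)\mathbf e_2.$$

Its linear response at the uniform density vanishes. The first coordinates of the particles evolve independently. Expanding them to first order in $\epsilon$ gives

$$\frac1\epsilon\int\cos y_1\,d\mu_N^j(y)=-\frac12\int_0^{t_j}s\hat\varphi(s)\,ds+O(\epsilon)\qquad\text{in }L^2(\mathbb P).$$

Here the quadrature error is $O(\Delta t)$ and the sampling error is $O(\epsilon^{-1}N^{-1/2})$. The error in the second velocity component, common to all particles, therefore converges in $L^2(\mathbb P)$ to

$$\int_0^T\psi\Big(-\frac12\int_0^ts\hat\varphi(s)\,ds\Big)\,dt>0.\qquad∎$$

**Remark 3 (Consequences).** In (i), take $\Delta t$ of order $N^{-1/4}$, and let first $N$ and then $k$ tend to infinity. This shows that $e^{C\kappa t_n}$ in Theorems 1 and 2 cannot be replaced by $e^{o(\kappa)t_n}$, even with a prefactor polynomial in $\kappa$. Part (ii) has $\eta_n=O(\epsilon)$ but an error of order one. So the constant $M$ in Theorem 1(ii) must in general grow at least quadratically with the weights.

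## 7. Conclusions

On a fixed time interval, the amplification of small errors in NEOPIC is governed by the response of the network to density perturbations near the solution. For smooth networks, the regularizer $Q$ bounds this response, which gives a rigorous form of the link proposed in [1]. For Maxwellian-type data, a tail bound on independent particles suffices, with no continuity of the field solver.

The results have three limitations. The constant $C$ depends on derivatives of $f$, which grow by filamentation, so (1) may remain smaller for a small network on a long interval. Theorem 1 excludes time steps below $MN^{-1}\log N$. Finally, $Q$ is evaluated along the exact solution, and we do not prove that an optimizer makes it small there.
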